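# Coarse Field Codes Give Dimension-Free Communication Exponents for Smooth Quadratic Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Two parties hold $n$-point clouds in $[0,1]^d$, and one cloud is the image of the other under an unknown Brenier map with bounded condition number. They want to certify the quadratic transport cost to additive error $\varepsilon$, or to draw one pair from an $\varepsilon$-optimal coupling with exact marginals. Suppose that they share a coarse gradient field matching the map and its Jacobian to a sufficiently small accuracy $1/\mathrm{poly}(d,\log(n/\varepsilon))$. We prove that each task then takes $\mathrm{poly}(d,\log(n/\varepsilon))\,\varepsilon^{-2-\gamma}$ expected bits, for every fixed $\gamma>0$ and every source cloud.

In fixed dimension no shared field is needed if the map is $C^s$, $s>1$, and the source is roughly uniform above the scale $\varepsilon^{2/(d+4s)}$. On this class the communication complexity of the certificate is $\varepsilon^{-2d/(d+4s)+o(1)}$. This exponent is below $2$ in every dimension, although learning the map to root-mean-square error $\sqrt\varepsilon$ requires $\Omega(\varepsilon^{-d/(2s)})$ bits. The protocols sample the residual mass at many scales, and the localization theorem for electrical flows controls the resulting noise.

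## 1 Introduction

### 1.1 Motivation

Flow matching with optimal transport is trained on matched source–target pairs [2]. Mai et al. [1] asked how many bits it takes to produce such pairs, and to certify their cost, when the two samples belong to different parties.

For a $C^2$ optimal map, their protocol starts from a field code of $\widetilde O(\varepsilon^{-d/2})$ bits, supplied by an unspecified preliminary stage. It then exchanges residual cell counts, which may cost $\widetilde O(\min\{n,\varepsilon^{-d}\})$ further bits. Their lower bound for certified output is $\Omega(\varepsilon^{-2d/(d+4)})$.

The upper exponent grows linearly with $d$, while the lower exponent stays below $2$. Their results therefore leave open whether certified smooth transport suffers from the curse of dimensionality. We study this question for the squared Euclidean cost, which is the cost used in [2]. The bounds of [1] concern the unsquared cost, and we do not settle that case.

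### 1.2 Research Questions

- **RQ1.** Can a coarse field code be refined to any accuracy, on an arbitrary point cloud, with an exponent independent of $d$?
- **RQ2.** Can the parties learn the field code themselves?
- **RQ3.** What is the exact exponent of the total communication for a value certificate?

### 1.3 Contributions and Evidence

Theorem 1 answers RQ1 for bi-Lipschitz Brenier maps. Suppose that the field code has uniform error $\eta$, and that its value and Jacobian errors are below an inverse polynomial in $d$ and $\log(n/\varepsilon)$. Then a certificate costs about $(\eta^2/\varepsilon)^2$ bits, and a pair with exact marginals costs about $(\eta/\varepsilon)^2$ bits. The overhead is polynomial in $d$. No cell margin, residual sparsity or density bound is required.

Theorem 2 answers RQ2 in fixed dimension, for $C^s$ maps and sources that are roughly uniform at a coarse scale. Together with Theorem 3, it answers RQ3 on that class: the exponent is $2d/(d+4s)$, with every bit counted. The lower bound adapts the Gap-Hamming construction of [1]. The new part is that a protocol attains it.

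The main difficulty is that the map depends nonlocally on both clouds, and a cloud may have arbitrarily narrow bottlenecks. We linearize the marginal constraint into a Laplacian system on a network that the source party knows. She never learns its right-hand side, but samples it through recursive calls at lower accuracy. Localization of electrical flows shows that the noise grows only polylogarithmically in the size of the network, whatever its geometry.

## 2 Related Work

The closest work is [1], which introduced field codes and value certificates. Li and Anantharam [3] study couplings generated without communication. Daliri, Musco and Suresh [4] draw one near-optimal pair interactively for the discrete metric. Gopalan et al. [5] estimate expectations under the product of two privately held distributions. For smooth transport, the minimax sample complexity of map estimation [6] and the running times in [7] have exponents that grow with $d$.

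The proof uses several existing ideas. Quadratic transport linearizes to a Poisson equation, as in the Newton method of [8] and the estimates of [9]. Our smoothing kernels are those of entropic transport [10]. The recursion follows multilevel Monte Carlo [11] and multilevel Picard iteration [12]; see [13] for randomized evaluation of solutions of linear elliptic equations. We use as black boxes the localization theorem of Schild, Rao and Srivastava [14], oblivious routing [15, 16], and the Gap-Hamming lower bound [17]. Making a sampler exact through a rare exhaustive branch appears in [18].

## 3 Problem Formulation and Assumptions

### 3.1 Coupling-Output Communication

Let $\Omega=[0,1]^d$. Alice holds $\mu$ and Bob holds $\nu$, each uniform on $n$ points of $\Omega$. Protocols are randomized and interactive, and local computation is free. We write $W_2^2$ for the least value of $\mathbb E|X-Y|^2$ over couplings of $\mu$ and $\nu$.

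**Definition 1.** An *$\varepsilon$-certificate* is a number $U$, known to Alice, with $W_2^2\le U\le W_2^2+\varepsilon$ with probability at least $2/3$.

**Definition 2.** In an *$\varepsilon$-optimal pair*, Alice outputs $X$ and Bob outputs $Y$. Over the coins of the protocol, $X\sim\mu$ and $Y\sim\nu$ exactly, and $\mathbb E|X-Y|^2\le W_2^2+\varepsilon$.

Definition 2 charges communication per pair. It is weaker than the sampler of [1], whose marginals are exact given the transcript.

### 3.2 Standing Assumptions

Let $\mathcal C_\kappa$ be the set of $\kappa^{-1}$-strongly convex functions on $\Omega$ with $\kappa$-Lipschitz gradient.

**Assumption 1 (Brenier realization).** $\nu=T_\#\mu$, where $T=\nabla\varphi$ for an unknown $\varphi\in\mathcal C_\kappa$.

This is the quadratic counterpart of the Monge realization in [1], with strong convexity added. The next two assumptions are alternatives.

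**Assumption 2 (coarse field code).** Both parties know $\varphi_0\in\mathcal C_\kappa$ such that $T-\nabla\varphi_0$ is $\theta$-Lipschitz and bounded by $\eta\le\theta$ on $\Omega$.

**Assumption 3 (smooth map and spread source).** $\|T\|_{C^s}\le A$ with $s>1$. For $h=\varepsilon^{2/(d+4s)}$, every axis-parallel cube $Q\subseteq\Omega$ of side at least $Ah$ satisfies $A^{-1}|Q|\le\mu(Q)\le A|Q|$.

Here $C^s$ is the Hölder class, with $C^2$ read as $C^{1,1}$. The source is unrestricted below the scale $h$.

## 4 Theoretical Results

All proofs are in Appendix A.

### 4.1 A Sampled-Residual Compiler

**Theorem 1.** There are absolute constants $C_0,C_1$ with the following property. Let $\varepsilon,\gamma\in(0,1/2)$, and let
$$L\ge\big(C_0\,d\kappa\gamma^{-1}\log(1/\varepsilon)\big)^2\ \text{ be an integer},\qquad \theta=L^{-C_1/\gamma}.$$
Under Assumptions 1 and 2:

**(a) Point queries.** For each $\delta\ge\varepsilon$, Alice knows a function $E$ with $\|E\|_{L^2(\mu)}\le\delta$. For any $x$ of her choice, she can learn $T(x)$ to within $E(x)$, with probability at least $1-2^{-L}$, using $L^{O(1/\gamma)}(1+\eta/\delta)^{4+\gamma}$ bits.

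**(b) Certificate.** An $\varepsilon$-certificate takes $L^{O(1/\gamma)}(1+\eta^2/\varepsilon)^{2+\gamma}$ bits.

**(c) Pair.** If also $L\ge\log n$, an $\varepsilon$-optimal pair takes $L^{O(1/\gamma)}(1+\eta/\varepsilon)^{2+\gamma}$ bits in expectation.

Parts (a) and (b) do not depend on $n$.

**Corollary 1 (local-affine codes).** Fix $d,\kappa,A$ and $\gamma>0$. Suppose that Assumption 1 holds, $\|T\|_{C^2}\le A$ and $n\le\varepsilon^{-A}$. As in [1], let a preliminary stage publish quantized Taylor charts of $T$ on a uniform mesh of our choice. Including the bits of that stage, a certificate takes $O(\varepsilon^{-2d/(d+8)-\gamma})$ bits, and a pair takes $O(\varepsilon^{-2d/(d+4)-\gamma})$ expected bits.

### 4.2 Learning the Field Code

**Theorem 2.** Fix $d,s,\kappa,A$ and $\gamma>0$. Under Assumptions 1 and 3, with no field code given, an $\varepsilon$-certificate takes
$$O\big(\varepsilon^{-2d/(d+4s)-\gamma}\big)$$
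bits. If $n\le\varepsilon^{-A}$, an $\varepsilon$-optimal pair takes $O(\varepsilon^{-2-\gamma})$ expected bits.

### 4.3 Certified Lower Bounds

**Theorem 3.** Let $\kappa\ge2$. The following bounds hold in the worst case over $n$, for any number of rounds.

**(a)** Fix $d$, $s$ and $A\ge A_0(d,s)$. Under Assumptions 1 and 3, an $\varepsilon$-certificate requires $\Omega(\varepsilon^{-2d/(d+4s)})$ bits.

**(b)** On the same class, Alice needs $\Omega(\varepsilon^{-d/(2s)})$ bits to learn, with probability $2/3$, a map within $\sqrt\varepsilon$ of $T$ in $L^2(\mu)$.

**(c)** Under Assumptions 1 and 2 with $\theta\le1/2$, an $\varepsilon$-certificate requires $\Omega(\min\{2^d,\eta^4/\varepsilon^2\})$ bits whenever this minimum exceeds an absolute constant.

### 4.4 Tightness

Theorems 2 and 3(a) bound the same quantity on the same class, so its exponent is exactly $2d/(d+4s)$. When $2^d\ge\eta^4/\varepsilon^2$, Theorem 3(c) matches Theorem 1(b) in both $\eta$ and $\varepsilon$, apart from $\gamma$ and the power of $L$. We do not claim that the exponents for point queries or pairs are optimal.

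## 5 Discussion & Conclusion

Under our assumptions the field needs to be transmitted only coarsely. Its fine structure can be sampled on demand, and the exponent for a certificate or a pair is then bounded independently of $d$.

The results concern communication only, and we report no experiments. Local computation can be exponential in $d$, as can the length of a coarse code. The constants in Theorem 2 depend on $d$. Assumption 1 asks for an exact smooth pairing, which two independent samples generally lack.

**Open Problem 1.** Does Theorem 2 hold without the spread condition? On a thin support, coarse data need not determine the Jacobian that Theorem 1 requires.

## Appendix A: Full Proofs

### A.1 Conventions

Put $b=\theta^{-1/2}$, $F=\nabla\varphi_0$, $u=\varphi-\varphi_0$ and $v=\nabla u=T-F$. Normalize $\varphi(0)=\varphi_0(0)=0$. Increasing $\eta$ if necessary, assume $\eta\ge\varepsilon\theta$.

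In this appendix, $f\lesssim g$ and $f=\widetilde O(g)$ mean $|f|\le L^{O(1)}g$, with an absolute exponent independent of $C_0,C_1$. We take $C_1$ large enough that $b^\gamma$ dominates all such factors, and then take $C_0$ large.

Let $\mathcal Z\subset\Omega$ be the grid of mesh $\zeta=2^{-\lceil L/d\rceil}$. Then $|\mathcal Z|\le2^{2L}$ and $\zeta\le(\varepsilon\theta)^{10}$. An *edge* is an ordered pair $e=(z,z')\in\mathcal Z^2$, and $\partial\psi(e)=\psi(z)-\psi(z')$.

A quantity is *negligible* if it is $2^{-\Omega(L^2)}$. It stays negligible after multiplication by $2^{O(L)}$. We omit negligible additive terms. In bounds involving a test function $\psi$, they carry a factor $\max|\partial\psi|$ and are absorbed by (5) below. Bob's points and all transmitted reals are rounded to precision $2^{-L^3}$, which adds only negligible terms. Alice directs each protocol, and Bob answers questions of $\widetilde O(1)$ bits.

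**Sampling rule.** An estimator has *size* $\Sigma$ if clipping it to norm $\Sigma$ changes it negligibly in $L^1$. We always clip.

Suppose that the terms of a sum have estimators of known sizes $\Sigma_i$. Choose one term with probability proportional to $\Sigma_i$, and divide its estimate by that probability. This estimates the whole sum with size $\sum_i\Sigma_i$, in one call. By Hoeffding's inequality, the average of $N$ copies of an estimator of size $\Sigma$ is within $\widetilde O(\Sigma/\sqrt N)$ of its mean, except with probability $2^{-3L^2}$.

### A.2 Levels and Kernels

Let $\varrho=1-L^{-7}$ and $\delta_k=\eta\varrho^k$. The levels run from $k_0<0$, the largest index with $b\delta_{k_0}\ge L$, to the last index with $\delta_k\ge\varepsilon\theta^2$. There are $\widetilde O(1)$ of them. For $k\ge0$ we construct the following by induction.

- **(I1)** A $\theta$-Lipschitz function $E_k$ on $\Omega$, known to Alice, with $\|E_k\|_{L^2(\mu)}\le2\delta_k$. For $k\ge1$ it satisfies $\varrho^2E_{k-1}\le E_k\le E_{k-1}$.
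- **(I2)** A protocol of at most $B_k$ bits which, for any $x\in\Omega$, gives Alice a vector $\hat v_k(x)$ in the unit ball. Except with probability $2^{-L^2}$, $|\hat v_k(x)-v(x)|\le E_k(x)$.

Each call uses fresh coins, and $B_k$ is nondecreasing. We start with $\hat v_0=0$, $B_0=1$ and $E_0\equiv\eta$.

Define bandwidths $\sigma_k=bE_k$ for $k\ge0$, and $\sigma_k=b\max\{E_0,\delta_k\}$ for $k<0$. They are $b^{-1}$-Lipschitz and at least $\varepsilon^2\theta^4$, and $1\le\sigma_{k-1}/\sigma_k\le\varrho^{-2}$.

Let $F^-(q)$ maximize $\langle q,z\rangle-\varphi_0(z)$ over $z\in\Omega$. This map is $\kappa$-Lipschitz, and $F^-(F(x))=x$. Define probability measures on $\mathcal Z$ by
$$G_\sigma[q](z)\propto\exp\frac{\langle q,z\rangle-\varphi_0(z)}{\sigma^2},\qquad K_k[q]=G_{\sigma_k(F^-(q))}[q],\qquad K_{k,x}=K_k[F(x)].$$
Let $K_{k_0-1}[q]$ be uniform. Write
$$K^\otimes_{k,x}(e)=K_{k,x}(z)K_{k,x}(z'),\qquad p_k(e)=\int K^\otimes_{k,x}(e)\,d\mu(x),\qquad O_k(\psi)=\sum_ep_k(e)|\partial\psi(e)|.$$

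**Variable envelopes.** For use in Theorem 2, we prove parts (a) and (b) for any public $\theta$-Lipschitz function $E_0:\Omega\to[\eta,\theta]$ with $|v|\le E_0$ and
$$\|E_0\|_{L^2(\mu)}\le2\eta,\qquad \int\sum_eK^\otimes_{k,x}(e)\frac{\Lambda(e)^2}{\sigma_k(x)^2}\,d\mu\le L^5\eta^2\quad(k<0).\tag{1}$$
Here $\Lambda(e)$ is the arclength integral of $E_0$ along the segment $e$, so $|\partial u|\le\Lambda$. The next lemma shows that $E_0\equiv\eta$ satisfies (1).

Call $z$ *near* $x$ at level $k$ if $|z-x|\le L^2\sigma_k(x)$.

**Lemma 1.** Let $\sigma=\sigma_k(x)$. Suppose that $|q-F(x)|\le\tau\sigma$ and $|\sigma'/\sigma-1|\le\tau'$, where $\tau,\tau'\le L^{-6}$. Then $K_{k,x}$ and $G_{\sigma'}[q]$ give negligible mass to points that are not near $x$. On near points they agree within a factor of $2$, and
$$\frac{G_{\sigma'}[q](z)}{K_{k,x}(z)}=1+\frac{\langle q-F(x),z-\bar z\rangle}{\sigma^2}+\widetilde O(\tau^2+\tau'),$$
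where $\bar z$ is the mean of $K_{k,x}$.

*Proof.* Put $D(z)=\varphi_0(z)-\varphi_0(x)-\langle F(x),z-x\rangle$. It lies between $|z-x|^2/(2\kappa)$ and $\kappa|z-x|^2/2$. Up to a constant, the log-weight of $z$ under $G_{\sigma'}[q]$ is
$$\big(\langle q-F(x),z-x\rangle-D(z)\big)/\sigma'^2.\tag{2}$$
This is at least $-1$ at the grid point closest to $x$, and at most $-L^3$ at points that are not near. The same holds for $K_{k,x}$.

On near points, (2) differs from $-D(z)/\sigma^2$ by $\sigma^{-2}\langle q-F(x),z-x\rangle+O(\kappa L^4\tau')$, which is $O(1/L)$. Exponentiate and normalize. ∎

The lemma applies in particular to the bandwidths of two consecutive levels.

### A.3 The Linearized Marginal Equation

Let $y=T(x)$ be a point received from Bob. Alice does not know $x$, but she can approximate $F(x)$ by a point $\hat q_k(y)$.

For $k\le0$, put $\hat q_k(y)=y$. For $k\ge1$, she starts from $v^{(0)}=0$ and iterates $v^{(t+1)}=\hat v_k(F^-(y-v^{(t)}))$. If the calls succeed, then
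$$|v^{(t+1)}-v(x)|\le E_k(x)+2\kappa\theta\,|v^{(t)}-v(x)|,$$
so $|v^{(L)}-v(x)|\le2E_k(x)$. She then draws $Z\sim K_k[y-v^{(L)}]$ and sets $\hat q_k(y)=y-\hat v_k(Z)$.

Define $\tilde v_k(x)=\mathbb E\,\hat v_k(Z')$ with $Z'\sim K_{k,x}$. A successful call at any point near $x$ is within $2E_k(x)$ of $v(x)$. By Lemma 1, the laws of $Z$ and $Z'$ have ratio $1+\widetilde O(1/b)$ on near points. Hence, for $k\ge0$,
$$|\hat q_k(y)-F(x)|\le2E_k(x),\qquad \mathbb E\hat q_k(y)-F(x)=v(x)-\tilde v_k(x)+\widetilde O(E_k(x)/b),\tag{3}$$
where the first bound fails with negligible probability.

Let $Y\sim\nu$ and $Z_k\sim K_k[\hat q_k(Y)]$, independently over $k$ given $Y$. Likewise let $X\sim\mu$ and $Z'_k\sim K_{k,X}$. With covariances taken under $K_{k,x}$, define
$$R_k(\psi)=\mathbb E\psi(Z_k)-\mathbb E\psi(Z'_k),$$
$$\mathcal E_k(\psi,f)=\int\frac{\operatorname{Cov}(\psi,f)}{\sigma_k(x)^2}\,d\mu,\qquad I_k(\psi)=\int\frac{\operatorname{Cov}(\psi,\langle\tilde v_k(x),\cdot\rangle)}{\sigma_k(x)^2}\,d\mu .$$

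**Lemma 2.** For every $k$, $|R_k(\psi)|\lesssim O_k(\psi)/b$. For $k\ge0$,
$$|\mathcal E_k(\psi,u)-R_k(\psi)-I_k(\psi)|\lesssim\theta\,O_k(\psi).$$

*Proof.* Since $\nu=T_\#\mu$, we may take $Y=T(X)$ and condition on $X=x$. Let $o=\sum_eK^\otimes_{k,x}(e)|\partial\psi(e)|$. Under $K_{k,x}$ we have $\mathbb E|\psi-\mathbb E\psi|\le o$ and $|\operatorname{Cov}(\psi,z)|\lesssim\sigma_k(x)\,o$.

Apply Lemma 1 with $q=\hat q_k(y)$, $\tau=2/b$ and $\tau'=2\kappa\theta$. The contribution of $x$ to $R_k(\psi)$ is
$$\sigma_k(x)^{-2}\operatorname{Cov}\big(\psi,\langle\mathbb E\hat q_k(y)-F(x),\cdot\rangle\big)+\widetilde O(\theta o).$$
This gives the first claim. For the second, substitute (3), and note that $u(z)-u(x)=\langle v(x),z-x\rangle+\widetilde O(\theta\sigma_k(x)^2)$ on near points. Each substitution costs $\widetilde O(\theta o)$. ∎

### A.4 The Electrical Network

Suppose that levels up to $m\ge0$ have been built. Define the following weights.

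- For $0\le k\le m$, let $a_k=\varrho^{2(m-k)}$ and $\omega_k=\theta$.
- For $k<0$, let $a_k=\theta a_0$ and $\omega_k(x,e)=E_0(x)/\sigma_k(x)+\Lambda(e)/\sigma_k(x)^2$.

Alice knows the conductances and error weights
$$c_m(e)=\sum_{k\le m}a_k\int \frac{K^\otimes_{k,x}(e)}{\sigma_k(x)^2}\,d\mu,\qquad w_m(e)=\sum_{k\le m}a_k\int K^\otimes_{k,x}(e)\,\omega_k\,d\mu.\tag{4}$$
Put $\|\psi\|_m=\sum_ew_m(e)|\partial\psi(e)|$. The kernel at level $k_0$ is within a constant factor of uniform, so
$$c_m(e),\ w_m(e)\ge2^{-O(L)}\quad\text{for every }e.\tag{5}$$

The Dirichlet form of the network is
$$\mathcal E^m(\psi,f)=\tfrac12\sum_ec_m(e)\,\partial\psi(e)\,\partial f(e)=\sum_{k\le m}a_k\mathcal E_k(\psi,f).$$
Let $g_e$ be the potential of a unit current across $e$, so that $\mathcal E^m(g_e,f)=\partial f(e)$ for all $f$. Put $H_m(e)=\|g_e\|_m$.

**Lemma 3.** $\sum_ec_m(e)H_m(e)^2\lesssim\theta\delta_m^2$.

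*Proof.* Theorem 1.5 of [14] states that, in any weighted graph on $N$ vertices, the matrix with entries $\sqrt{c(e)c(f)}\,|\partial g_e(f)|$ has spectral norm $O(\log^2N)$. Apply it to the vector $w_m/\sqrt{c_m}$, and then use Cauchy–Schwarz in (4):
$$\sum_ec_mH_m^2\lesssim\sum_e\frac{w_m^2}{c_m}\le\sum_{k\le m}a_k\int\sum_eK^\otimes_{k,x}(e)\,\sigma_k^2\omega_k^2\,d\mu.$$
A level $k\ge0$ contributes at most $4a_k\theta\delta_k^2=4\theta\delta_m^2$. By (1), a level $k<0$ contributes $\widetilde O(\theta a_0\eta^2)=\widetilde O(\theta\delta_m^2)$. ∎

Define a deterministic function $\phi_m$ on $\mathcal Z$, up to a constant, by
$$\mathcal E^m(\psi,\phi_m)=\sum_{k=0}^ma_k\big(R_k(\psi)+I_k(\psi)\big)\quad\text{for all }\psi.\tag{6}$$
Use Lemma 2 on the levels $k\ge0$, and $|\partial u|\le\Lambda$ on the others. This gives
$$|\mathcal E^m(\psi,\phi_m-u)|\lesssim\|\psi\|_m,\qquad\text{and so}\qquad|\partial(\phi_m-u)|\lesssim H_m.\tag{7}$$

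### A.5 Sampling the Residual

**Lemma 4.** Let $k\ge1$ and $e=(z,z')$. With $\widetilde O(B_k)$ bits, Alice obtains a point $y$ of Bob's and a weight $\Gamma\ge0$ of size $O(p_k(e))$ such that, for all $f$,
$$\mathbb E[\Gamma f(y)]=\mathbb E\big[f(Y);\ (Z_k,Z_{k-1})=e\big].$$

*Proof.* Alice sends $e$, $v_*=\hat v_k(z)$ and $\sigma=\sigma_k(z)$. Bob forms
$$\beta(y)=G_\sigma[y-v_*](z)\,G_\sigma[y-v_*](z')+\xi,$$
where $\xi$ is negligible but larger than the negligible terms in the comparisons below. He returns $W=\int\beta\,d\nu$ and a sample $y$ from $\beta\nu/W$. Alice sets
$$\Gamma=\frac W{\beta(y)}\,K_k[\hat q_k(y)](z)\,K_{k-1}[\hat q_{k-1}(y)](z').$$
The required identity holds conditionally on every $v_*$. The same change of measure shows that failed calls contribute negligibly to $\mathbb E\Gamma$. So assume that all calls succeed, and consider an atom $x$ of $\mu$.

If $z$ is near $x$, then $|v_*-v(x)|\le2E_k(x)$ and $|\sigma/\sigma_k(x)-1|\le L^2/b$. By Lemma 1, $\beta(Tx)$ is within a constant factor of $K^\otimes_{k,x}(e)+\xi$.

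Otherwise put $r=|z-x|$. The Lipschitz bounds give $\sigma\le2r/L^2$ and $|v_*-v(x)|\le\sigma/b+\theta r\le r/(4\kappa)$. The exponent (2) at $z$ is then at most $-L^3$, and it is at least $-1$ at the grid point closest to $x$. Thus $\beta(Tx)-\xi$ and $K^\otimes_{k,x}(e)$ are both negligible, and the same comparison holds.

It follows that $W=O(p_k(e)+\xi)$. By (3) and Lemma 1, the product of kernels in $\Gamma$ is $O(\beta(y))$. Hence $\Gamma=O(W)$. ∎

Put $N_k=\lceil(\theta a_k)^{-2}\rceil$ for $0\le k\le m$, and $S_m=\sum_{k=0}^mN_kB_k$.

**Lemma 5.** Let Alice know $\psi$, and let $i\le m$. With $\widetilde O(S_m)$ bits she can estimate $R_i(\psi)$, and also $I_i(\psi)$ if $i\ge0$. The bias is negligible. The error is $\widetilde O(\|\psi\|_m)$ except with probability $2^{-2L^2}$, and it is always at most $2^{O(L)}\|\psi\|_m$.

*Proof.* Since $R_{k_0-1}=0$,
$$R_i(\psi)=\sum_{k=k_0}^i\sum_e\partial\psi(e)\big(M_k(e)-M'_k(e)\big),$$
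where $M_k$ is the law of $(Z_k,Z_{k-1})$ and $M'_k$ is the law of $(Z'_k,Z'_{k-1})$. Alice knows $M'_k$.

For $k\ge1$, Lemma 4 and the sampling rule estimate the $k$th term with size $O(O_k(\psi))$. An average of $N_k$ copies has error $\widetilde O(\theta a_kO_k(\psi))$, which is $\widetilde O(\|\psi\|_m)$.

For $k\le0$ the kernels are public, so Bob can report $M_k(e)$. Lemma 1 with $\tau=E_0(x)/\sigma_k(x)$ gives
$$|M_k(e)-M'_k(e)|\lesssim\int\frac{E_0(x)}{\sigma_k(x)}K^\otimes_{k,x}(e)\,d\mu.$$
Averaging $N_0$ samples gains a factor $\theta a_0$. By (4), the error is again $\widetilde O(\|\psi\|_m)$.

For $I_i$, write $\tilde v_i=\sum_{k=1}^i(\tilde v_k-\tilde v_{k-1})$. At an atom $x$, the estimator $\hat v_k(Z'_k)-\hat v_{k-1}(Z'_{k-1})$ has size $5E_k(x)$, and (I1) gives $E_k\le(a_i/a_k)E_i$. Sampling $x$ therefore estimates the $k$th term of $I_i(\psi)$ with size $\widetilde O((a_i/a_k)O_i(\psi))$. An average of $N_k$ copies has error $\widetilde O(\theta a_iO_i(\psi))$. ∎

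By (6) and (7), $\partial\phi_m(e)$ therefore has an estimator $\widehat{\partial\phi_m}(e)$ with negligible bias and cost $\widetilde O(S_m)$ such that
$$\widehat{\partial\phi_m}(e)-\partial u(e)\ \text{ has size }\ \widetilde O(H_m(e)).\tag{8}$$

### A.6 Proof of Theorem 1(a)

**Reading a gradient.** Fix an atom $x$ and a coordinate $l$, and put $\sigma=\sigma_m(x)\le1/b$. Let $t$ be a multiple of $\zeta$ with $|t|\in[\sigma/(2L^4),\sigma/L^4]$, positive if $x_l\le1/2$ and negative otherwise. Draw $Z,Z'$ independently from $K_{m,x}$ conditioned on being near $x$, and let $e=(Z+t\mathbf e_l,Z')$.

The shifted point lies in $\mathcal Z$, and the shift changes $D/\sigma^2$ by at most $2\kappa/L^2$. So the law of $e$ is at most $3K^\otimes_{m,x}$. For the function $\psi=\mathbb E[g_e]/t$, which Alice knows,
$$\mathcal E^m(\psi,u)=\frac{\mathbb E[u(Z+t\mathbf e_l)-u(Z)]}t=v_l(x)+\widetilde O(\theta\sigma),\qquad\|\psi\|_m\lesssim\frac1\sigma\sum_eK^\otimes_{m,x}(e)H_m(e).$$

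By (6), (7) and Lemma 5, she can estimate all coordinates of $v(x)$ with $\widetilde O(S_m)$ bits and failure probability at most $2^{-L^2}$. She projects the result onto the unit ball. The error is at most a known quantity
$$E'(x)=L^{O(1)}\Big(\theta\sigma_m(x)+\sigma_m(x)^{-1}\sum_eK^\otimes_{m,x}(e)H_m(e)\Big).$$
Since $a_m=1$, Jensen's inequality and Lemma 3 give $\|E'\|_{L^2(\mu)}\le P\delta_m/b$ for some $P=L^{O(1)}$.

For general $x\in\Omega$, let $E''(x)$ be the minimum of $E'(x')+\theta|x-x'|$ over atoms $x'$. The estimate at the minimizer is within $E''(x)$ of $v(x)$.

**The induction.** Let $\ell$ be the largest integer with $P\varrho^{-\ell}/b\le L^{-7}$. Then $\ell\ge1$ and $b\varrho^\ell\lesssim1$. To build level $j\ge1$, take $m=\max\{0,j-\ell\}$ and set
$$E_j=\min\big\{E_{j-1},\ \max\{E'',\varrho^2E_{j-1}\}\big\}.$$
Use the new estimate where $E''\le E_{j-1}$, and $\hat v_{j-1}$ elsewhere. This gives (I2). The function $E_j$ is $\theta$-Lipschitz, and
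$$\|E_j\|_{L^2(\mu)}\le L^{-7}\delta_j+2\varrho\delta_j\le2\delta_j,$$
which gives (I1).

**The cost.** We may take $B_j=\max\{B_{j-1},L^{O(1)}S_m\}$. By the definition of $N_k$,
$$\varrho^{4j}S_m\lesssim b^4\varrho^{4(j-m)}\max_{0\le k\le m}\varrho^{4k}B_k.$$
The prefactor is at most $b^4$, and it is $\widetilde O(1)$ when $j\ge\ell$. By induction, $\varrho^{4j}B_j\le b^4L^{O(1+j/\ell)}$.

By the choice of $C_1$, the factor $L^{O(1)}$ lost in each block of $\ell$ levels is at most $\varrho^{-\gamma\ell}$. Therefore
$$B_m,\ S_m\le b^{O(1)}(\eta/\delta_m)^{4+\gamma}.\tag{9}$$
To finish, take the least $j\ge0$ with $2\delta_j\le\delta$, let $E=E_j$, and output $F(x)+\hat v_j(x)$. ∎

### A.7 Proof of Theorem 1(b)

Put $\Xi(z,y)=\varphi_0(z)-\langle z,y\rangle$ and $V=\int\Xi(x,Tx)\,d\mu$. The gradient of a convex function is an optimal map, so
$$W_2^2=\int(|x|^2-2\varphi_0)\,d\mu+\int|y|^2\,d\nu+2V.$$
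Each of the two integrals is known to one party. It remains to estimate $V$.

For $z$ near $x$ at level $m$, and a successful call,
$$\Xi(z,Tx)+u(z)=\Xi(x,Tx)+u(x)+\widetilde O(\sigma_m(x)^2),\tag{10}$$
$$\langle\hat v_m(x),z-x\rangle=u(z)-u(x)+\widetilde O(\sigma_m(x)^2).\tag{11}$$
Equation (10) holds because $\Xi(\cdot,Tx)+u=\varphi-\langle\cdot,Tx\rangle$ has zero gradient at $x$. Define
$$V_m=\mathbb E\,\Xi(Z_m,Y)+R_m(\phi_m)+\mathbb E\langle\hat v_m(X),Z'_m-X\rangle.$$

**Bias.** If $\phi_m$ is replaced by $u$, then (10) and (11) show that this expression equals $V+\widetilde O(b^2\delta_m^2)$. By Lemma 2 and (7), the replacement costs at most $\widetilde O(\sum_ep_mH_m)$. Cauchy–Schwarz and Lemma 3 give
$$\sum_ep_mH_m\le\Big(\int\sigma_m^2\,d\mu\Big)^{1/2}\Big(\sum_ec_mH_m^2\Big)^{1/2}\lesssim\delta_m^2.\tag{12}$$
Hence $|V_m-V|\lesssim b^2\delta_m^2$.

**Increments.** Lemma 1 and (5) give $c_m=O(c_{m-1})$. So Lemma 3 and (12) remain true with $H_{m-1}$ in place of $H_m$. For $m\ge1$, write $V_m-V_{m-1}=\Delta_1+\Delta_2+\Delta_3$, where
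$$\begin{aligned}
\Delta_1&=\mathbb E\big[\Xi(Z_m,Y)-\Xi(Z_{m-1},Y)+\partial\phi_{m-1}(Z_m,Z_{m-1})\big],\\
\Delta_2&=\mathbb E\big[\langle\hat v_m(X),Z'_m-X\rangle-\langle\hat v_{m-1}(X),Z'_{m-1}-X\rangle-\partial\phi_{m-1}(Z'_m,Z'_{m-1})\big],\\
\Delta_3&=R_m(\phi_m-\phi_{m-1})=\tfrac12\sum_ec_m(e)\,R_m(g_e)\,\partial(\phi_m-\phi_{m-1})(e).
\end{aligned}$$
The last equality uses $f=\frac12\sum_ec_m(e)\,\partial f(e)\,g_e$, which holds up to a constant. We estimate each term by the sampling rule.

- For $\Delta_1$, split according to $e=(z,z')$ and use $\Gamma\,[\Xi(z,y)-\Xi(z',y)+\widehat{\partial\phi_{m-1}}(e)]$, with $(y,\Gamma)$ from Lemma 4. Outcomes in which $z$ or $z'$ is not near $T^{-1}y$ contribute negligibly. By (8) and (10), the size is $\widetilde O\big(p_m(e)(\sigma_m(z)^2+H_{m-1}(e))\big)$. These sizes sum to $\widetilde O(b^2\delta_m^2)$.
- For $\Delta_2$, Alice knows the law of $(X,Z'_m,Z'_{m-1})$. By (8) and (11), the bracket at $(x,e)$ has an estimator of size $\widetilde O(\sigma_m(x)^2+H_{m-1}(e))$. The total size is $\widetilde O(b^2\delta_m^2)$.
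- For $\Delta_3$, multiply independent estimates of the two unknown factors. By Lemmas 2 and 5, the first has size $\widetilde O(bH_m(e))$. By (8), the second has size $\widetilde O(H_m(e)+H_{m-1}(e))$. By Lemma 3, the total size is $\widetilde O(\delta_m^2)$.

In $V_0$, Bob computes the first term and the third vanishes. The second equals $\frac12\sum_ec_0(e)R_0(g_e)^2$. It is estimated like $\Delta_3$, with size $\widetilde O(\eta^2)$.

**Total cost.** Stop at the first level $m_*$ at which the bias bound is at most $\varepsilon/10$. Then $\delta_{m_*}^2\ge\min\{\eta^2,\varepsilon/b^3\}$. At each level $m\le m_*$, average $L^{O(1)}(1+b^2\delta_m^2/\varepsilon)^2$ copies. This estimates $W_2^2$ to within $\varepsilon/2$ with high probability, and adding $\varepsilon/2$ gives $U$. By (9), the cost is
$$b^{O(1)}\sum_{m=0}^{m_*}\Big(1+\frac{\delta_m^2}\varepsilon\Big)^2\Big(\frac\eta{\delta_m}\Big)^{4+\gamma}\le b^{O(1)}\Big(1+\frac{\eta^2}\varepsilon\Big)^{2+\gamma}.\qquad∎$$

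### A.8 Proof of Theorem 1(c)

Here $E_0\equiv\eta$, so $\sigma_k$ is constant for $k<0$. Fix $m$. Put $\alpha_k=a_k$ for $0\le k\le m$, and $\alpha_k=a_0\eta/\sigma_k$ for $k<0$. Define
$$C(e)=\sum_k\alpha_kp_k(e),\qquad \pi(z)=\sum_{z'}C(z,z'),\qquad\hat\pi(z)=\sum_k\alpha_k\Pr(Z_k=z).$$
The capacities $C$ are symmetric, and $w_m\lesssim\theta C$.

The imbalance $r=\hat\pi-\pi$ satisfies $\langle r,\psi\rangle=\sum_k\alpha_kR_k(\psi)$. By Lemmas 2 and 5, this number has an estimator of cost $\widetilde O(S_m)$ and size
$$\widetilde O\Big(b^{-1}\sum_eC(e)|\partial\psi(e)|\Big).\tag{13}$$

**Routing the imbalance.** We use oblivious routing [15] in the linear form of [16, Theorem 1.1]. On a connected capacitated graph with $N$ vertices, there is a linear map from demands $r$ of sum zero to antisymmetric flows $J$ with $\sum_{z'}J(z,z')=r(z)$. The congestion $\max|J|/C$ of its output is at most $O(\log^2N)$ times the least possible.

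Write $j(e)=J(e)/C(e)=\langle r,\psi_e\rangle$, where Alice knows $\psi_e$. Apply the congestion guarantee to the demand of the flow $C\operatorname{sign}\partial\psi_e$. It gives $\sum_fC(f)|\partial\psi_e(f)|=O(L^2)$.

By (13), $j(e)$ has an estimator in $[-0.1,0.1]$ with negligible bias. So does $\chi(z)=r(z)/\pi(z)$, because it is the mean of $j(z,z')$ for $z'\sim C(z,\cdot)/\pi(z)$.

**The protocol.**

1. Bob draws $Y\sim\nu$, outputs it and sends it. Alice draws $k$ with probability proportional to $\alpha_k$, and then draws $z=Z_k$.
2. She proposes $z'\sim C(z,\cdot)/\pi(z)$. Using independent estimates, she moves to $z'$ with probability
$$\frac{1+\hat j(z,z')}2\sum_{t=0}^{L^2}\prod_{i=1}^t\big(-\hat\chi_i(z)\big)\in[0,1].$$
Let $z^*$ be her resulting position.
3. She outputs the atom $x$ with probability $\sum_k\alpha_k\,\mu(x)K_{k,x}(z^*)/\pi(z^*)$.

Up to a negligible error, the acceptance probability has mean $(1+j)/(2(1+\chi))$. Since $\hat\pi=(1+\chi)\pi$, the mass of $\hat\pi$ moved from $z$ to $z'$ is $(C+J)(z,z')/2$. The net outflow from $z$ is therefore $r(z)$. So the law of $z^*$ is proportional to $\pi$, up to a negligible error. The law $\mu'$ of Alice's output $X$ is thus within a known negligible $\xi$ of $\mu$ in total variation.

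**Transport cost.** Let $X'=T^{-1}(Y)$, and consider the three steps $X'\to z\to z^*\to X$. The middle step moves mass at most $C(e)$ across each edge, and $\sum_k\alpha_k\ge1$. Lemma 1 therefore gives
$$\mathbb E|X-X'|^2\lesssim\sum_k\alpha_k\int\sigma_k^2\,d\mu\lesssim b^2\delta_m^2+a_0\eta\lesssim\varrho^{2m}\eta,\tag{14}$$
where the last inequality uses $\eta\le\theta$.

**Exact marginals.** Every atom has mass at least $1/n$, so $(1-n\xi)\mu'\le\mu$. With probability $n\xi$, replace the protocol by the following branch. Bob sends his entire rounded sample and outputs a uniform atom. Alice computes $\mu'$ exactly and samples from $(\mu-(1-n\xi)\mu')/(n\xi)$.

Both marginals are now exact. Since $\log n\le L$, this branch adds negligibly to (14) and to the expected communication. Because $X$ and $X'$ have the same law,
$$\mathbb E|X-Y|^2-W_2^2=2\,\mathbb E\big[\varphi(X)-\varphi(X')-\langle T(X'),X-X'\rangle\big]\le\kappa\,\mathbb E|X-X'|^2.$$
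Take the least $m\ge0$ for which (14) makes this at most $\varepsilon$. The communication bound follows from (9). ∎

### A.9 Proofs of Corollary 1 and Theorem 2

Constants may now depend on $d,s,\kappa,A,\gamma$, and $\varepsilon$ is small. Take $L=\Theta(\log^2(1/\varepsilon))$, so that $1/\theta$ is polylogarithmic in $1/\varepsilon$. Polylogarithmic factors are absorbed by decreasing $\gamma$.

Let $\mathcal F$ be the set of potentials in $\mathcal C_\kappa$ whose gradients have $C^s$ norm at most $A$. Whenever constraints satisfied by $\varphi$ have been published, both parties let $\varphi_0$ be the same canonical member of $\mathcal F$ that satisfies all of them.

**Corollary 1.** Charts at mesh $r$, quantized to precision $r^2$, cost $O(r^{-d}\log(1/r))$ bits. They give $|v|=O(r^2)$ and $\operatorname{Lip}(v)=O(r)$. Apply Theorem 1(b) with $r=\varepsilon^{2/(d+8)}$, and Theorem 1(c) with $r=\varepsilon^{2/(d+4)}$. ∎

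**Theorem 2, step 1: the Jacobian.** Let $r=c\,\theta^{s/(s-1)}$ with $c$ small, and let $r'=r^{1+d/2}$. Bob sends a rounded histogram $\tilde\nu$ with $W_2(\nu,\tilde\nu)\le r'$. Alice picks $\varphi_1\in\mathcal F$ whose gradient $T_1$ satisfies $W_2(T_{1\#}\mu,\tilde\nu)\le r'$.

We use a standard stability argument (see [19]). There is a coupling of $X,X'\sim\mu$ with $\|T(X)-T_1(X')\|_2\le2r'$. Add the strong convexity inequalities for $\varphi$ and $\varphi_1$, and take expectations:
$$\kappa^{-1}\,\mathbb E|X-X'|^2\le\mathbb E\langle T(X)-T_1(X'),X-X'\rangle.$$
Hence $\|X-X'\|_2\le2\kappa r'$, and so $\|T-T_1\|_{L^2(\mu)}=O(r')$.

Every cube of side $r$ has mass at least $r^d/A$, so it contains a point where $|T-T_1|=O(r)$. Both maps are Lipschitz, so this bound holds everywhere. Alice publishes $T_1$ on a grid of mesh $r$, with error bound $O(r)$. Then $|v|=O(r)\le\theta$. The interpolation inequality
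$$\operatorname{Lip}(v)=O\big(\|v\|_\infty^{1-1/s}\|v\|_{C^s}^{1/s}\big)$$
gives $\operatorname{Lip}(v)\le\theta$.

This step is deterministic and costs polylogarithmically many bits. Theorem 1(c) with $\eta=\theta$ now proves the claim about pairs.

**Step 2: an admissible envelope.** Partition $\Omega$ into equal cubes $Q$ whose side is about a large constant times $h$. We maintain public numbers $\lambda_Q\in[h^s,\theta]$ with $|v|\le\lambda_Q$ on $Q$, starting from $\lambda_Q=\theta$. For a large constant $C'$, put
$$\bar\lambda^2=\sum_Q|Q|\lambda_Q^2,\qquad\eta=\min\{\theta,L^{C'}\bar\lambda\},\qquad E_0(x)=\max\Big\{\eta,\ \min_Q\big(\lambda_Q+\theta\operatorname{dist}(x,Q)\big)\Big\}.$$

We check (1). If $\eta=\theta$, then $E_0$ is constant. Otherwise $\|E_0\|_{L^2(\mu)}\le\eta+\sqrt A\,\bar\lambda\le2\eta$.

Fix $k<0$. If $\sigma_k(x)=bE_0(x)$, then $E_0\le2E_0(x)$ near $x$, so these atoms contribute $O(L^4\eta^2)$. All other atoms have the same bandwidth $\sigma=b\delta_k\le2L$. Fix $t\in[0,1]$ and a cell $Q$, and consider the event that $Z,Z'\sim K_{k,x}$ are near $x$ and $(1-t)Z+tZ'\in Q$.

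- The atom $x$ must lie within $L^2\sigma$ of $Q$. Such atoms have total mass at most $L^{O(d)}(\sigma+h)^d$.
- Given the endpoint with the smaller coefficient, the other endpoint must lie in a cube of side $O(h)$. The weights $\exp(-D/\sigma^2)$ are at most $1$ and sum to $\Omega((\min\{\sigma,1\}/\zeta)^d)$. So this has probability at most $L^{O(d)}\min\{1,(h/\sigma)^d\}$.

The event thus has total probability at most $L^{O(d)}|Q|$. By Jensen's inequality along the segment, these atoms contribute at most $4L^4(\eta^2+L^{O(d)}\bar\lambda^2)$. This proves (1) for large $C'$.

**Step 3: improving the code.** Apply Theorem 1(a) with $\delta$ a small constant times $\bar\lambda$. Each query costs polylogarithmically many bits.

In each cell, fix a tensor grid of $\lceil s\rceil^d$ small subcubes. Make their relative size a small enough constant that interpolation at one arbitrary node per subcube, by polynomials of coordinate degree below $\lceil s\rceil$, has bounded Lebesgue constant. The cells were chosen large enough that these subcubes have side at least $Ah$.

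In each subcube Alice queries $T$ at the atom minimizing $E$. She publishes the rounded interpolant on $Q$, together with an error bound
$$\lambda'_Q=\Theta\Big(h^s+\max_{\text{nodes in }Q}E\Big).$$
The parties update $\varphi_0$ and set $\lambda_Q=\min\{\theta,2\lambda'_Q\}$. The constraints of step 1 remain in force, so $v$ is still $\theta$-Lipschitz.

Each subcube has mass $\Omega(|Q|)$, so $\sum_Q|Q|\max_{\text{nodes}}E^2=O(\delta^2)$. The new value of $\bar\lambda$ is therefore at most $\bar\lambda/2+O(h^s)$.

After $O(\log(1/\varepsilon))$ repetitions, $\bar\lambda=O(h^s)$. These repetitions cost $h^{-d}\operatorname{polylog}(1/\varepsilon)$ bits, and all queries succeed with probability $1-o(1)$.

Finally apply Theorem 1(b), with $\eta\le h^s\operatorname{polylog}(1/\varepsilon)$. The theorem follows because
$$h^{-d}=(h^{2s}/\varepsilon)^2=\varepsilon^{-2d/(d+4s)}.\qquad∎$$

### A.10 Proof of Theorem 3

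We adapt the cell packing of [1] so that the map is a gradient. Let $\Phi(x)$ be $x_1$ times a fixed smooth radial cutoff that equals $1$ for $|x|\le1/8$ and vanishes for $|x|\ge1/4$. The gradient and the Hessian operator norm of $\Phi$ are bounded by absolute constants.

Choose $N\le q^d$ cells of the grid of side $1/q$, with centers $z_i$, and let $t\le1/(8q)$. Given $\mathsf a,\mathsf b\in\{0,1\}^N$, Alice places her atoms at $z_i+t\mathsf a_i\mathbf e_1$, and Bob places his at $z_i+t\mathsf b_i\mathbf e_1$. The gradient $T$ of
$$\varphi(x)=\frac{|x|^2}2+\frac tq\sum_i(\mathsf b_i-\mathsf a_i)\,\Phi\big(q(x-z_i)\big)$$
maps the first cloud to the second. Moreover,
$$|T-\mathrm{id}|=O(t),\qquad\operatorname{Lip}(T-\mathrm{id})=O(tq),\qquad\|T-\mathrm{id}\|_{C^s}=O_{d,s}(tq^s).$$

If $tq$ is small, then $\varphi\in\mathcal C_2$ and $W_2^2=t^2d_H(\mathsf a,\mathsf b)/N$. Distinguishing $d_H\le N/2-\sqrt N$ from $d_H\ge N/2+\sqrt N$ requires $\Omega(N)$ bits [17]. So an $\varepsilon$-certificate with $\varepsilon\le t^2/\sqrt N$ also requires $\Omega(N)$ bits.

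When $N=q^d$, every cube of side at least $4/q$ has $\mu$-mass within a factor $2^d$ of its volume.

**(a)** Take $N=q^d$, $t=cq^{-s}$ with $c$ small, and $q=\lfloor(c^2/\varepsilon)^{2/(d+4s)}\rfloor$. Then $\varepsilon\le t^2/\sqrt N$, and Assumption 3 holds for large $A$.

**(b)** Take $N=q^d$, $t=cq^{-s}$ and $\mathsf a=0$, where $q$ is the largest integer with $t\ge10\sqrt\varepsilon$. Assumption 3 holds for small $\varepsilon$. A map within $t/10$ of $T$ in $L^2(\mu)$ reveals all but $N/25$ bits of $\mathsf b$. For uniform $\mathsf b$, Fano's inequality shows that this requires $\Omega(N)=\Omega(\varepsilon^{-d/(2s)})$ bits.

**(c)** Take $q=2$, $t=c\eta$ and $N=\min\{2^d,\lfloor t^4/\varepsilon^2\rfloor\}$. Assumption 2 holds with $\varphi_0=|x|^2/2$. ∎
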